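# Exact Generalization Rates of Gradient Descent Methods with Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wide deep ReLU networks trained by gradient descent (GD) or stochastic gradient descent (SGD) are known to reach the excess risk $n^{-2\beta/(2\beta+\gamma)}$ when the source exponent $\beta$ and the capacity exponent $\gamma$ satisfy $2\beta+\gamma>1$. We determine what happens in the remaining range. In input dimension $d\ge4$ and at sufficiently large polynomial width, the worst-case excess risk of optimally stopped GD and SGD is, up to logarithms,
$$n^{-2\beta/\alpha},\qquad \alpha=\operatorname{median}\{2\beta+\gamma,\ 1,\ 2\beta+2\gamma\}.$$
These methods are therefore minimax optimal if and only if $2\beta+\gamma\ge1$. Below this line they lose a power of $n$, even with noiseless labels and an oracle stopping time. For $\beta+\gamma<1/2$ they still beat the rate $n^{-2\beta}$, which cannot be improved for general kernels. The reason is a maximum principle: the output of the trained network is bounded by the effective dimension of the sample, up to logarithms. Clipping the output restores the minimax rate in the whole range.

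**Keywords:** Deep ReLU networks, Gradient descent methods, Neural tangent kernel, Misspecified regression, Lower bounds

## 1. Introduction

The neural tangent kernel (NTK) [14] reduces the training of a wide network to an iteration in a reproducing kernel Hilbert space (RKHS). Two exponents then describe a regression problem. The source exponent $\beta$ measures the regularity of the target, and the capacity exponent $\gamma$ measures the growth of the effective dimension. The benchmark for $n$ samples is $n^{-2\beta/(2\beta+\gamma)}$ [3]. Zhou, Wang, Lei, Ying and Zhou [1] recently proved that deep ReLU networks of polynomial width attain it under GD and SGD, for arbitrary input distributions on the sphere, provided that
$$2\beta+\gamma>1.$$

The same condition appears for shallow networks [19], for smooth deep networks [27] and for kernel methods [16, 17]. It excludes rough targets on data of low complexity, known as *hard* problems. For these, the general bound for kernel GD is only $n^{-2\beta}$.

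**Motivation.** For GD, the restriction has been relaxed only with extra resources, namely unlabeled data [4] or an $L^\infty$-embedding assumption [10, 22, 26]. The usual way to verify the latter for the ReLU NTK is to require an input density bounded above and below. That rules out the clustered data for which $\gamma$ is small. This leaves the following question.

> *Is the condition $2\beta+\gamma>1$ an artifact of the proofs? If it is not, how fast do deep ReLU networks learn hard problems?*

We answer both parts for the network, initialization and assumptions of [1].

| Work | Method | Range | Rate, up to logarithms |
|---|---|---|---|
| [1] | GD/SGD, deep ReLU | $2\beta+\gamma>1$ | at most $n^{-2\beta/(2\beta+\gamma)}$ |
| [17] | GD, general kernel | $2\beta+\gamma\le1$ | at most $n^{-2\beta}$ |
| This paper | GD/SGD, deep ReLU | $2\beta+\gamma<1\le2\beta+2\gamma$ | exactly $n^{-2\beta}$ |
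| This paper | GD/SGD, deep ReLU | $2\beta+2\gamma<1$ | exactly $n^{-\beta/(\beta+\gamma)}$ |
| This paper | the same, output clipped | $2\beta+\gamma\le1$ | at most $n^{-2\beta/(2\beta+\gamma)}$ |

*Table 1. Worst-case rates without an embedding assumption. The lower bounds are for $d\ge4$.*

**Main contributions.**

- We show that GD and SGD are polynomially suboptimal whenever $2\beta+\gamma<1$ and $\gamma>0$ (Theorem 8). The lower bound holds for all iterates at once. At the kernel level it also covers ridge regression and every other standard spectral method.
- We prove a matching upper bound (Theorem 5). For every distribution and every training time, the excess risk is at most the approximation error plus the *square* of the effective dimension divided by $n$, up to logarithms. This gives the new rate $n^{-\beta/(\beta+\gamma)}$. No such bound holds for general kernels (Section 5).
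- We show that the loss comes entirely from predictions outside the range of the labels. The clipped network is minimax optimal on hard problems.

### 1.1. Technical Novelty

Hard problems require a training time longer than $n$. At that scale the empirical covariance operator no longer controls the population one, and the usual operator estimates fail.

*The obstruction.* Place about $N$ points on each of two parallel sheets at distance about $1/N$, and label the sheets $+1$ and $-1$. For a suitable arrangement, every fit of nearly minimal norm is a steep ramp that reaches height of order $N$ away from the sheets. A set of mass about $1/n$ placed there is typically not sampled, and it contributes $N^2/n$ to the risk. The effective dimension is only of order $N$.

*A maximum principle.* We show that nothing worse can happen. With $Z(x,x')=|x|+|x'|-|x-x'|$, we have the identity
$$(|x|+|x'|)\,Z=|x||x'|+\langle x,x'\rangle+\tfrac12Z^2,$$
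whose right side is positive semidefinite. We transfer this positivity to the deep NTK, and then to GD through a contour integral. It follows that the labels of one small cluster change the prediction by at most a logarithm, anywhere on the sphere.

*From the supremum to the risk.* The part of the distribution that the sample does not control has mass about $N/n$. A supremum bound alone would therefore give $N^3/n$. We peel this set scale by scale to obtain $N^2/n$.

### 1.2. Other Related Work

Optimal rates for two-layer networks were obtained in [19, 20]. Rough targets are treated in [6] for input densities bounded above and below. Our passage from networks to kernels rests on the uniform estimates of [1], which build on [25]. The relation between ReLU NTKs and Sobolev spaces is studied in [2, 7], and Lemma 11 uses singularity analysis as in [7].

Truncation is a classical remedy for least squares [12, 23]. Jun, Cutkosky and Orabona [15] showed that a truncated and randomized form of ridge regression attains the minimax rate on hard problems. Our clipped bound is the analogue for gradient methods. In finite dimension, constrained least squares is known to be suboptimal for some bounded distributions [24].

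Three ideas in the proofs have earlier sources. Weighted positivity with a power of the distance to a point was used by Mayboroda and Maz'ya [18] for polyharmonic equations in arbitrary domains, and Lemma 12 is a kernel counterpart of it. Lemma 15 adapts the leverage-reducing reweighting of Cohen et al. [8]. Lower bounds for all estimators whose norm is comparable to that of the minimum-norm interpolant appear in [13], for noisy interpolation.

## 2. Problem Formulation

Fix $d\ge2$ and $L\ge2$, and let $\mathcal X=\mathbb S^{d-1}$. The sample $(x_i,y_i)_{i=1}^n$ is drawn i.i.d. from a distribution $\rho$ on $\mathcal X\times[-1,1]$, with marginal $\rho_x$ and regression function $f_\rho$. The excess risk of $f$ is $\frac12\|f-f_\rho\|_\rho^2$, where $\|\cdot\|_\rho$ is the norm of $L^2(\rho_x)$. We write $\nu$ for the empirical measure of the inputs and $\|\cdot\|_n$ for the root mean square over the sample.

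The network is
$$f_W(x)=a^\top\sqrt{2/m}\,\sigma\Big(W^L\cdots\sqrt{2/m}\,\sigma(W^1x)\Big),\qquad \sigma=\max\{\cdot,0\},$$
with even width $m$. It is initialized as in [1]. The entries of $W^1,\dots,W^{L-1}$ and of the first $m/2$ rows of $W^L$ are independent standard Gaussians, and $a_1,\dots,a_{m/2}$ are independent random signs. The second half of $W^L$ copies the first half, and the second half of $a$ is minus the first half. Thus $f_{W(0)}=0$. The vector $a$ is not trained.

**Definition 1 (GD and SGD).** With step size $\eta$,
$$W(k+1)=W(k)-\frac{\eta}{|I_k|}\sum_{i\in I_k}\big(f_{W(k)}(x_i)-y_i\big)\,\partial f_{W(k)}(x_i).$$
For GD, $I_k=[n]$. For SGD, $I_k$ is a single index, drawn uniformly and independently at each step.

Let $\kappa(u)=\frac1\pi\big(\sqrt{1-u^2}+u(\pi-\arccos u)\big)$, and let $\kappa_\ell$ be its $\ell$-fold iterate. The NTK of this model is [1]
$$K(x,x')=\Theta(\langle x,x'\rangle),\qquad \Theta=\kappa_{L-1}\cdot\big(1-\tfrac1\pi\arccos\kappa_{L-1}\big).$$
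Note that $K(x,x)=1$. Let $\mathcal H$ be its RKHS, with norm $\|\cdot\|_K$. Let $K_x=K(x,\cdot)$, and let $\mathbf L$ be the integral operator of $K$ on $L^2(\rho_x)$. For a finite measure $\mu$ put
$$\Sigma_\mu=\int K_x\otimes K_x\,d\mu(x),\qquad \mathcal N_\mu(\lambda)=\operatorname{tr}\big(\Sigma_\mu(\Sigma_\mu+\lambda)^{-1}\big).$$

**Assumption 1 (Effective dimension).** $\mathcal N_{\rho_x}(\lambda)\le c_\gamma\lambda^{-\gamma}$ for all $\lambda>0$, where $\gamma\in(0,1]$.

**Assumption 2 (Source condition).** $\|\mathbf L^{-\beta}f_\rho\|_\rho\le B$, where $\beta>0$.

Fix $c_\gamma\ge2$ and $B>0$, and let $\mathcal P$ be the class of all $\rho$ satisfying both assumptions. The case $\beta>1/2$ is covered by [1], so we take $\beta\le1/2$. Assumption 1 is automatic for $\lambda\ge1$. By Lemma 13(a), it holds for every distribution with $\gamma=1-1/d$ and a suitable constant.

## 3. Main Results

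Throughout, $0<\eta\le1/5$, $t=\eta T\ge1$ and $\delta\in(0,1/2]$. We abbreviate
$$\Xi=\log\frac{nT}\delta,\quad \mathcal N=\mathcal N_{\rho_x}(1/t),\quad \widehat{\mathcal N}=\mathcal N_\nu(1/t),\quad \mathcal D=\min_{f\in\mathcal H}\Big\{\|f-f_\rho\|_\rho^2+\frac{\|f\|_K^2}t\Big\}.$$
We set $\alpha=\operatorname{median}\{2\beta+\gamma,1,2\beta+2\gamma\}$ and $\operatorname{clip}f=\max\{-1,\min\{1,f\}\}$. The constants $c$, $C$ and those in $\lesssim$ depend on $d$ and $L$. In statements about $\mathcal P$ they may also depend on $\beta,\gamma,B,c_\gamma$.

The kernel iteration is
$$g_{k+1}=g_k-\frac\eta{|I_k|}\sum_{i\in I_k}\big(g_k(x_i)-y_i\big)K_{x_i},\qquad g_0=0.\tag{1}$$
Unless SGD is mentioned, $I_k=[n]$. Our width condition is, for a large enough $C$,
$$m\ge C\,n^3t^{15}\delta^{-6}.\tag{2}$$

### 3.1. Upper Bounds for Gradient Descent

For any set $A\subset\mathcal X$,
$$\|f_{W(T)}-f_\rho\|_\rho^2\lesssim\|f_{W(T)}-g_T\|_\infty^2+\int_{\mathcal X\setminus A}(g_T-f_\rho)^2d\rho_x+\rho_x(A)+\int_Ag_T^2\,d\rho_x.\tag{3}$$
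The same bound holds for $\operatorname{clip}f_{W(T)}$ without the last term. We estimate the terms in order.

**Proposition 1.** *Assume (2). With probability at least $1-\delta$ over the initialization, for every sample and every sequence $(I_k)$,*
$$\max_{k\le T}\|f_{W(k)}-g_k\|_\infty\le\delta/\sqrt n.$$

The next proposition handles the second and third terms. It does not require $t\le n$.

**Proposition 2.** *There is a set $A$, independent of the sample, with $\rho_x(A)\lesssim\Xi\mathcal N/n$, such that with probability at least $1-\delta$,*
$$\|g_T-f_\rho\|_n^2+\int_{\mathcal X\setminus A}(g_T-f_\rho)^2d\rho_x\lesssim\frac1\delta\Big(\mathcal D+\frac{\mathcal N}n\Big),\qquad \|g_T-f_\rho\|_\rho^2\lesssim\frac1\delta\Big(1+\frac{\Xi t}n\Big)\Big(\mathcal D+\frac{\mathcal N}n\Big).$$

The last term of (3) is where the ReLU kernel matters. The main tool is deterministic.

**Proposition 3 (Maximum principle).** *Take any inputs and any labels in $[-1,1]$, and let $\Lambda=(1+\widehat{\mathcal N})\log^2T$. Then*
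$$\|g_T\|_\infty\lesssim\Lambda.$$
*Moreover, for every $R=2^{-j}\le1$ there is a decomposition $g_T=F+E$ such that, for every finite measure $\mu$ on $\mathcal X$,*
$$\|F\|_K^2\lesssim\frac{\Lambda^2}R,\qquad \int E^2d\mu\lesssim\Lambda^2\max_Q\mu(Q).$$
*The maximum is over the dyadic cubes $Q\subset\mathbb R^d$ of side $R$.*

**Remark 1.** The RKHS norm alone gives $\|g_T\|_\infty\le\sqrt t$. When $\widehat{\mathcal N}\lesssim t^\gamma$, Proposition 3 replaces this by $t^\gamma$, up to logarithms. It needs no separation or density condition on the inputs.

**Proposition 4.** *With probability at least $1-2\delta$, the conclusions of Proposition 2 hold and*
$$\int_Ag_T^2\,d\rho_x\lesssim\frac{\Xi^6}{\delta^2}\Big(\mathcal D+\frac{(1+\mathcal N)^2}n\Big).$$

These estimates combine into a bound that holds for every distribution.

**Theorem 5.** *Let $\rho$ be any distribution on $\mathcal X\times[-1,1]$, and assume (2). With probability at least $1-3\delta$, GD satisfies*
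$$\|f_{W(T)}-f_\rho\|_\rho^2\lesssim\frac{\Xi^6}{\delta^2}\min\Big\{\Big(1+\frac tn\Big)\Big(\mathcal D+\frac{1+\mathcal N}n\Big),\ \ \mathcal D+\frac{(1+\mathcal N)^2}n\Big\},$$
$$\|\operatorname{clip}f_{W(T)}-f_\rho\|_\rho^2\lesssim\frac1\delta\Big(\mathcal D+\Xi\,\frac{1+\mathcal N}n\Big).$$

**Corollary 6.** *Let $\rho\in\mathcal P$ and $\eta=1/5$, and assume (2). Each of the following holds with probability at least $1-3\delta$.*

*(a) If $T=\lceil5n^{1/\alpha}\rceil$, then $\|f_{W(T)}-f_\rho\|_\rho^2\lesssim\delta^{-2}\log^6(n/\delta)\,n^{-2\beta/\alpha}$.*

*(b) If $T=\lceil5n^{1/(2\beta+\gamma)}\rceil$, then $\|\operatorname{clip}f_{W(T)}-f_\rho\|_\rho^2\lesssim\delta^{-1}\log(n/\delta)\,n^{-2\beta/(2\beta+\gamma)}$.*

**Discussion with the existing work.** Theorem 5 of [1] requires $t\lesssim n/\log n$. On hard problems it therefore cannot give a rate better than $n^{-2\beta}$. Part (a) improves this by a power of $n$ when $\beta+\gamma<1/2$. For example, at $\beta=\gamma=1/8$ the earlier exponent is $1/4$, the exponent of GD is $1/2$, and the minimax exponent is $2/3$. Unlike [1], our bounds depend polynomially on $1/\delta$, and we do not track the dependence on $d$ and $L$.

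### 3.2. Lower Bounds

When the sample can be interpolated in $\mathcal H$, let $f_{\min}$ be the interpolant of least norm.

**Proposition 7.** *Let $d\ge4$, $\beta<1/2$ and $C_0\ge1$. There are $c>0$ and $n_0$, depending also on $C_0$, with the following property. For all $n\ge n_0$ and all $\delta$, there is $\rho\in\mathcal P$ with noiseless labels such that, with probability at least $1-\delta$, every $f\in\mathcal H$ with $\|f\|_K\le C_0\|f_{\min}\|_K$ satisfies*
$$\|f-f_\rho\|_\rho^2\ge\frac{c\,\delta}{\log^2n}\,n^{-2\beta/\min\{1,\,2\beta+2\gamma\}}.$$

**Remark 2.** A spectral method with filter $p$ returns $p(\Sigma_\nu)\Sigma_\nu f_{\min}$. It is covered whenever $\sup_s|sp(s)|\le C_0$, even if $p$ depends on the data. This includes ridge regression with any regularization parameter. The proof uses only that $\mathcal H$ is the Sobolev space $H^{d/2}(\mathbb S^{d-1})$, so it applies to the Laplace kernel as well.

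**Theorem 8.** *Let $n$ be large enough.*

*(a) Let $d\ge4$ and $2\beta+\gamma<1$. For every $\delta$ there is $\rho\in\mathcal P$ with noiseless labels such that, for all $\eta,T,m$ satisfying (2), with probability at least $1-2\delta$,*
$$\min_{k\le T}\|f_{W(k)}-f_\rho\|_\rho^2\gtrsim\frac{\delta}{\log^2n}\,n^{-2\beta/\alpha}.$$
*This holds for GD and for every realization of SGD.*

*(b) Let $\gamma\le1-1/d$. For every estimator $\hat f$ there is $\rho\in\mathcal P$ such that $\|\hat f-f_\rho\|_\rho^2\ge c\,n^{-2\beta/(2\beta+\gamma)}$ with probability at least $c$.*

Part (b) is the usual minimax bound. We prove it because here the kernel is fixed and the labels are bounded.

### 3.3. Exact Rates for Stochastic Gradient Descent

Let $\mathbb E_{\mathcal A}$ denote expectation over the indices drawn by SGD.

**Theorem 9.** *Theorem 5 holds for SGD, with $\mathbb E_{\mathcal A}$ applied to the left sides and $\eta t$ added to the right sides. Hence Corollary 6 holds for SGD, under $\mathbb E_{\mathcal A}$, with $n\ge5$, $\eta=1/(nt)$ and $T=nt^2$. Here $t=\lceil n^{1/\alpha}\rceil$ in part (a) and $t=\lceil n^{1/(2\beta+\gamma)}\rceil$ in part (b).*

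Corollary 6 and Theorems 8 and 9 together answer the question of the introduction.

**Corollary 10.** *Let $d\ge4$, $0<\beta\le1/2$ and $0<\gamma\le1-1/d$. Up to logarithms, the minimax rate over $\mathcal P$ is $n^{-2\beta/(2\beta+\gamma)}$. The best rate that GD or SGD attains uniformly over $\mathcal P$ under (2) is*
$$n^{-\frac{2\beta}{2\beta+\gamma}}\ \text{ if }\ 2\beta+\gamma\ge1,\qquad n^{-2\beta}\ \text{ if }\ 2\beta+\gamma\le1\le2\beta+2\gamma,\qquad n^{-\frac\beta{\beta+\gamma}}\ \text{ if }\ 2\beta+2\gamma\le1.$$
*The two rates agree if and only if $2\beta+\gamma\ge1$.*

## 4. Proofs of the Main Results

Section 4.1 proves the positivity property of the NTK, and Section 4.2 collects auxiliary lemmas. Sections 4.3 to 4.5 prove the results of Section 3.

### 4.1. Proof for Weighted Positivity of the NTK

For symmetric kernels, $G\preceq G_1$ means that $G_1-G$ is positive semidefinite. We write $G[c]=\sum_{i,j}c_ic_jG(z_i,z_j)$ for a finite set of points $z_i$. A prime on a function means evaluation at $x'$, so $ff'$ is the kernel $f(x)f(x')$.

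We use three standard facts [21]:

- Products of positive semidefinite kernels are positive semidefinite.
- A function $f$ has norm at most $b$ in the RKHS of $G$ if and only if $ff'\preceq b^2G$.
- Multiplication by $\chi$ is a contraction of that RKHS if and only if $(1-\chi\chi')G\succeq0$.

**Lemma 11.** *Let $u=\langle x,x'\rangle$, $q=|x-x'|$, $S=K+q/\pi$ and $\Gamma=q^3+5u$. Then*
$$0\preceq c(2-q)\preceq K\preceq C(2-q),\qquad \pm S\preceq C\Gamma,\qquad \Gamma\preceq C(2-q),\qquad u\preceq C(2-q).$$
*Moreover $\mathcal H=H^{d/2}(\mathbb S^{d-1})$, with equivalent norms.*

*Proof.* Each $u^j$ is positive semidefinite, so it suffices to compare Taylor coefficients in $u$. Since $q=\sqrt{2-2u}$, the coefficients of $2-q$ and of $\Gamma$ are positive. They are of order $(1+j)^{-3/2}$ and $(1+j)^{-5/2}$, respectively.

The coefficients of $\kappa$ are nonnegative and sum to one. They are positive at $j=1$ and at every even $j$. Hence $|\kappa(u)|<1$ on the closed complex unit disc except at $u=1$, and $\Theta$ is analytic at every point of that disc other than $\pm1$.

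Near $u=1$, the function $\kappa=1-q^2/2+O(q^3)$ is analytic in $q$, and so is $\sqrt{2-2\kappa}=q+O(q^2)$. Iterating and using $\arccos u=2\arcsin(q/2)$, we find that $\Theta=1-q/\pi+O(q^2)$ is analytic in $q$.

Near $u=-1$, put $\tilde q=\sqrt{2+2u}$. The identity $\kappa(u)=\kappa(-u)+u$ shows that $\kappa=O(\tilde q^3)$ is analytic in $\tilde q$. Since $L\ge2$, the function $\Theta=\Theta(-1)+O(\tilde q^3)$ is analytic in $\tilde q$.

Thus all non-integer powers of $1\mp u$ in the expansions of $S$ are at least $3/2$. After subtracting multiples of $(1\mp u)^{3/2}$ and $(1\mp u)^{5/2}$, the remainder is $C^3$ on the unit circle. The coefficients of $S$ are therefore $O(j^{-5/2})$. This is Darboux's method [11].

Finally, $1-\frac1\pi\arccos u=\frac12+\frac u\pi+\cdots$ has nonnegative coefficients. So $\Theta$ dominates $\kappa_{L-1}^2/\pi$ coefficientwise, and hence a positive multiple of $\kappa^2$. All coefficients of $\kappa^2$ are positive. Those of $\Theta=S-q/\pi$ are therefore positive and of order $(1+j)^{-3/2}$. This proves the comparisons.

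The eigenvalue of $2-q$ on spherical harmonics of degree $k$ is of order $(1+k)^{-d}$ (see [2]). This gives the last claim. ∎

**Lemma 12.** *There is $R_0\in(0,1]$ with the following property. Let $x_0\in\mathcal X$ and $0<R\le R_0$. Put $r(x)=|x-x_0|$, $\phi=r/(r+R)$, $\chi=1-\phi$ and $\mathcal H_0=\{f\in\mathcal H:f(x_0)=0\}$. Then:*

*(a) $\|\chi v\|_K\le\|v\|_K$ for all $v\in\mathcal H_0$.*

*(b) For all $f\in\mathcal H$ we have $\phi f\in\mathcal H_0$ and $\|\phi f\|_K^2\le8\langle f,\phi f\rangle_K+Cf(x_0)^2/R$.*

*Proof.* For a kernel $G$ let $G^\circ(x,x')=G(x,x')-G(x,x_0)-G(x_0,x')+G(x_0,x_0)$. This operation preserves $\preceq$.

*Step 1: the distance kernel.* Define the positive semidefinite kernels
$$Z=(2-q)^\circ=r+r'-q,\qquad P=u^\circ=\langle x-x_0,x'-x_0\rangle,\qquad G=rr'+P+\tfrac12Z^2.$$
Expanding with $q^2=r^2+r'^2-2P$ gives
$$(r+r')Z=G,\qquad (q^3)^\circ=\tfrac32Z(rr'+P)-\tfrac14Z^3-3(r+r')P.\tag{4}$$
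Lemma 11 gives $P\preceq CZ$. Applying $\circ$ to the Schur complement inequality $2-q\succeq\frac12(2-r)(2-r')$ gives $rr'\preceq2Z$. Also $-(r+r')P\preceq(1+rr')P$, because $(1+r)(1+r')P\succeq0$.

Inserting these three bounds in (4) yields $\Gamma^\circ\preceq C(Z^2+P)$. Hence the kernel $Y=rr'+\Gamma^\circ$ satisfies
$$Y\preceq CG,\qquad Y\preceq CZ.\tag{5}$$

*Step 2: the NTK as a perturbation.* The reproducing kernel of $\mathcal H_0$ is $K_0=K-K_{x_0}K_{x_0}'=K^\circ-gg'$, where
$$g=1-K_{x_0}=r/\pi-\big(S(\cdot,x_0)-S(x_0,x_0)\big).$$
Since $\pm S\preceq C\Gamma$, the Cauchy–Schwarz inequality gives $gg'\preceq CY$. Therefore
$$K_0=Z/\pi+S_0\quad\text{with}\quad\pm S_0\preceq CY.$$
Because $1\in\mathcal H$, the map $f\mapsto f-f(x_0)$ is bounded from $\mathcal H$ to $\mathcal H_0$. This means that $K^\circ\preceq CK_0$, and so $Z\preceq CK_0$.

Write $rc$ for the vector $(r(z_i)c_i)_i$. By Cauchy–Schwarz and (5),
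$$\big|\big((r+r')S_0\big)[c]\big|\le C\,Y[c]^{1/2}\,Y[rc]^{1/2}\le\tfrac1{2\pi}G[c]+C_1K_0[rc].$$
With (4) and $G\succeq rr'$ we obtain
$$(r+r')K_0\succeq\tfrac1{2\pi}rr'-C_1\,rr'K_0.\tag{6}$$

*Step 3: proof of (a).* Let $R_0=\min\{1,1/C_1\}$. Since $\phi+\phi'=\frac{2rr'+R(r+r')}{(r+R)(r'+R)}$, inequality (6) gives
$$(\phi+\phi')K_0\succeq\phi\phi'K_0+\tfrac R{2\pi}\phi\phi'.\tag{7}$$
Now $1-\chi\chi'=\phi+\phi'-\phi\phi'$, so $(1-\chi\chi')K_0\succeq0$. This proves (a).

*Step 4: proof of (b).* Let $M$ be multiplication by $\phi$ on $\mathcal H_0$. By (a), $\|M\|\le2$. The kernel of $M+M^*$ is $(\phi+\phi')K_0$. So (7) shows that $\phi\in\mathcal H_0$, that $\|\phi\|_K^2\le8\pi/R$, and that $M+M^*\succeq\frac R{2\pi}\phi\otimes\phi$.

Write $f=v+b$ with $b=f(x_0)$, and let $V=\langle v,\phi v\rangle_K$. Part (a) and the last operator inequality give
$$\|\phi v\|_K^2\le2V,\qquad \langle v,\phi\rangle_K^2\le4\pi V/R.$$
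Hence $\|\phi f\|_K^2\le4V+16\pi b^2/R$, and
$$\langle f,\phi f\rangle_K=V+b\langle v,\phi\rangle_K+b\langle1,\phi f\rangle_K\ge V/2-Cb^2/R.$$
These two bounds prove (b). ∎

### 4.2. Useful Lemmas

We identify the ball $U=\{z\in\mathbb R^{d-1}:|z|\le1/2\}$ with a spherical cap through $z\mapsto(z,\sqrt{1-|z|^2})$. For signed measures on $\mathbb R^{d-1}$ let $\mathcal I(\mu,\mu_1)=-\iint|z-z'|\,d\mu(z)\,d\mu_1(z')$.

**Lemma 13.**

*(a) We have $\|K_x-K_{x'}\|_K^2\le C|x-x'|$. For every finite measure $\mu$ and all $z_1,\dots,z_k\in\mathcal X$,*
$$\mathcal N_\mu(\lambda)\le k+\frac C\lambda\int\min_j|x-z_j|\,d\mu(x).$$

*(b) Let $\psi\in C_c^\infty(\mathbb R^d)$ and $0<h\le1$. The restriction to $\mathcal X$ of $\sum_{j\in\mathbb Z^d}c_j\psi(\cdot/h-j)$ has squared $K$-norm at most $C_\psi h^{-1}\sum_jc_j^2$. The same holds with $\mathbb R^{d-1}$ in place of $\mathbb R^d$, for sums supported in $U$ and extended by zero.*

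*(c) If $\mu$ is a finitely supported signed measure on $U$ with total mass zero, then $(\int f\,d\mu)^2\le C\|f\|_K^2\,\mathcal I(\mu,\mu)$.*

*(d) If $f\in\mathcal H$ equals $f_\rho$ almost everywhere, then $\|\mathbf L^{-\beta}f_\rho\|_\rho\le\|f_\rho\|_\rho^{1-2\beta}\|f\|_K^{2\beta}$.*

*Proof.* (a) The first bound follows from $K\preceq C(2-q)$. Let $\Pi$ project onto the span of the $K_{z_j}$. Then $\mathcal N_\mu(\lambda)\le k+\lambda^{-1}\operatorname{tr}((I-\Pi)\Sigma_\mu)$, which gives the second bound.

(b) In $\mathbb R^e$, bounded overlap shows that the squared $H^{(e+1)/2}$-norm is at most $C_\psi\sum c_j^2$ when $h=1$. Rescaling multiplies it by at most $h^{-1}$. Now apply Lemma 11, with the trace theorem when $e=d$.

(c) On $U$, the function $f$ agrees with an element of $H^{d/2}(\mathbb R^{d-1})$ of norm at most $C\|f\|_K$. Apply Cauchy–Schwarz on the Fourier side and use $\int|\hat\mu(\xi)|^2|\xi|^{-d}d\xi=c\,\mathcal I(\mu,\mu)$.

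(d) This is Hölder's inequality in the eigenbasis of $\mathbf L$, together with $\|\mathbf L^{-1/2}f_\rho\|_\rho\le\|f\|_K$. ∎

**Lemma 14** ([5, Lemma 3]). *Let $\zeta_1,\dots,\zeta_n$ be i.i.d. vectors of norm at most $b$ in a separable Hilbert space. Let $Q_n=\frac1n\sum_i\zeta_i\otimes\zeta_i$ and $Q=\mathbb EQ_n$. If $\tau\ge\frac{9b^2}n\log\frac n{\delta_0}$, then $Q+\tau\preceq2(Q_n+\tau)$ with probability at least $1-\delta_0$.*

From now on let $\varepsilon=18\log(8nT/\delta)/n$, so that $\varepsilon\asymp\Xi/n$.

**Lemma 15.** *For every measurable $V\subset\mathcal X$ and every $\lambda>0$ there is a nonrandom set $V^\lambda\subset V$ with the following properties.*

*(a) $\rho_x(V^\lambda)\le\varepsilon\,\mathcal N_{\rho_x}(\lambda)$, and $V^\lambda=\emptyset$ if $\lambda\ge\varepsilon$.*

*(b) $\rho_x(V^\lambda\cap Q)\le C_2\varepsilon$ for every cube $Q$ of side at most $\lambda/\varepsilon$, where $C_2\ge1$ is a constant.*

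*(c) With probability at least $1-\delta/(8T)$, for all $f\in\mathcal H$,*
$$\int_{V\setminus V^\lambda}f^2d\rho_x\le4\int_Vf^2d\nu+\lambda\|f\|_K^2.$$

*Proof.* For a weight $\omega:V\to[0,1]$ let
$$\Sigma_\omega=\int_V\omega(x)\,K_x\otimes K_x\,d\rho_x,\qquad \ell_\omega(x)=\langle K_x,(\Sigma_\omega+\lambda)^{-1}K_x\rangle_K.$$
The map $\omega\mapsto\min\{1,1/(\varepsilon\ell_\omega)\}$ preserves order. Its iterates from $\omega=1$ therefore decrease, and by dominated convergence their limit $\omega$ is a fixed point. Put $V^\lambda=\{\omega<1\}$. Then $\omega\ell_\omega\le1/\varepsilon$ on $V$, with equality on $V^\lambda$. If $\lambda\ge\varepsilon$, then $\ell_\omega\le1/\varepsilon$ and $V^\lambda$ is empty.

For any $D\subset V^\lambda$, operator monotonicity gives
$$\rho_x(D)/\varepsilon=\operatorname{tr}\big((\Sigma_\omega+\lambda)^{-1}\Sigma_{\omega1_D}\big)\le\operatorname{tr}\big((\Sigma_{\omega1_D}+\lambda)^{-1}\Sigma_{\omega1_D}\big)\le\mathcal N_{\rho_x|_D}(\lambda).$$
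The choice $D=V^\lambda$ proves (a).

By Lemma 13(a) with one center, the right side is at most $1+C\rho_x(D)\operatorname{diam}(D)/\lambda$. So $\rho_x(D)\le2\varepsilon$ whenever $\operatorname{diam}(D)\le\lambda/(2C\varepsilon)$. Subdividing $Q$ into a bounded number of pieces proves (b).

For (c), apply Lemma 14 with $\tau=1/2$ to $\zeta_i=1_V(x_i)\,\omega(x_i)^{1/2}(\Sigma_\omega+\lambda)^{-1/2}K_{x_i}$. These vectors have squared norm at most $1/\varepsilon$. We get $\Sigma_\omega\preceq2\Sigma_{\nu|_V}+\frac12(\Sigma_\omega+\lambda)$, that is, $\Sigma_\omega\preceq4\Sigma_{\nu|_V}+\lambda$. Finally, $\omega=1$ on $V\setminus V^\lambda$. ∎

The next lemma contains everything we need about finite width.

**Lemma 16** ([1, Lemmas 16 and 22], for fixed $d$ and $L$). *Let $R\ge1$ and $m\ge CR^2\log^3(m/\delta)$. With probability at least $1-\delta/2-Ce^{-cm^{1/3}}$, for all $x,x'\in\mathcal X$ and all $W$ with $\max_\ell\|W^\ell-W^\ell(0)\|_{op}\le R$,*
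$$\big|\langle\partial f_{W(0)}(x),\partial f_{W(0)}(x')\rangle-K(x,x')\big|\le Cm^{-1/6},\qquad \|\partial f_W(x)-\partial f_{W(0)}(x)\|_2\le CR^{1/3}m^{-1/6}.$$

### 4.3. Proofs for Gradient Descent

#### 4.3.1. Proof of Proposition 1

Run (1) with arbitrary labels $e_i$, and call the iterates $h_k$. Since $\eta\le1$ and $K(x,x)=1$,
$$\|h_{k+1}\|_K^2\le\|h_k\|_K^2+\frac\eta{|I_k|}\sum_{i\in I_k}\big(e_i^2-h_k(x_i)^2\big).$$
So $\|h_k\|_\infty\le\sqrt t\,\max_i|e_i|$ for $k\le T$. In particular $\|g_k\|_\infty\le\sqrt t$.

For a bounded function $e$ let $\mathcal T_ke=e-\frac\eta{|I_k|}\sum_{i\in I_k}e(x_i)K_{x_i}$. A product of at most $T$ such maps sends $e$ to $e-h$, where $h$ is an iterate with labels $e(x_i)$. The product therefore has norm at most $2\sqrt t$ for the supremum norm.

Apply Lemma 16 with $R=6t^{3/2}$. By (2), its event has probability at least $1-\delta$. On that event, for all $W,\widetilde W$ within distance $R$ of $W(0)$,
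$$\big|\langle\partial f_W(x),\partial f_{\widetilde W}(x')\rangle-K(x,x')\big|\le\epsilon_1:=Ct^{1/2}m^{-1/6}\le1.$$
In particular these gradients have norm at most $2$.

Let $\Delta_k=f_{W(k)}-g_k$, so that $\Delta_0=0$. Suppose that $k<T$ and $\|\Delta_j\|_\infty\le1$ for all $j\le k$. The network residuals up to step $k$ are then at most $3\sqrt t$. Hence $\|W(j)-W(0)\|_2\le R$ for $j\le k+1$.

Along the segment from $W(j)$ to $W(j+1)$ the output is continuous and piecewise polynomial, so we may integrate its gradient. This gives $\Delta_{j+1}=\mathcal T_j\Delta_j+\xi_j$ with $\|\xi_j\|_\infty\le3\eta\sqrt t\,\epsilon_1$. Therefore $\|\Delta_{k+1}\|_\infty\le6t^2\epsilon_1\le\delta/\sqrt n$ by (2), which closes the induction. ∎

#### 4.3.2. Proof of Proposition 2

Let $p(s)=(1-(1-\eta s)^T)/s$, so that $0\le p(s)\le\min\{t,1/s\}$ on $[0,1]$. Kernel GD is the linear map
$$\mathcal Gy=p(\Sigma_\nu)\,\frac1n\sum_iy_iK_{x_i}.$$
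Let $f_t$ attain the minimum in $\mathcal D$, and put $\|f\|_*^2=\|f\|_n^2+\|f\|_K^2/t$. Evaluating functions at the sample, we have
$$g_T-f_t=\mathcal G(y-f_\rho)+\mathcal G(f_\rho-f_t)-(I-\eta\Sigma_\nu)^Tf_t.$$
Spectral calculus gives $\|\mathcal Gv\|_*^2\le2\|v\|_n^2$ and $\|(I-\eta\Sigma_\nu)^Tf_t\|_*^2\le2\|f_t\|_K^2/t$.

Let $s_j$ be the eigenvalues of $\Sigma_\nu$. Given the inputs, the noise terms are independent and centered, with variance at most one. The conditional mean of $\|\mathcal G(y-f_\rho)\|_*^2$ is therefore at most
$$\frac1n\sum_j\big(s_j^2+s_j/t\big)\,p(s_j)^2\le\frac{4\widehat{\mathcal N}}n.$$
The effective dimension is concave in the measure, so $\mathbb E\widehat{\mathcal N}\le\mathcal N$. By Markov's inequality, with probability at least $1-\delta/2$,
$$\|g_T-f_t\|_*^2+\|f_t-f_\rho\|_n^2\lesssim\delta^{-1}(\mathcal D+\mathcal N/n).$$

Take $A=\mathcal X^{1/t}$ from Lemma 15. Apply part (c) of that lemma to $g_T-f_t$, once with $\lambda=1/t$ and once with $\lambda=\varepsilon$. This gives
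$$\int_{\mathcal X\setminus A}(g_T-f_t)^2d\rho_x\le4\|g_T-f_t\|_*^2,\qquad \|g_T-f_t\|_\rho^2\le(4+\varepsilon t)\|g_T-f_t\|_*^2.$$
Since $\|f_t-f_\rho\|_\rho^2\le\mathcal D$, both claims follow. ∎

#### 4.3.3. Proof of Proposition 3

We first treat labels supported on one small cluster.

**Lemma 17.** *Let $x_0\in\mathcal X$, and let $I\subset[n]$ be nonempty with $|x_i-x_0|\le h$ for all $i\in I$. Put $w=|I|/n$, and suppose that $twh\le\sqrt d$. Let $|y_i|\le1$ on $I$ and $y_i=0$ elsewhere. Then $v=\mathcal Gy$ satisfies*
$$\|v\|_\infty\lesssim\log T,\qquad \|\phi v\|_K\lesssim R^{-1/2}\log T,$$
*for every $R\le R_0$, with $\phi$ as in Lemma 12.*

*Proof.* We work in the complexification of $\mathcal H$. Let $\mathcal C$ be the circle $|1+\eta z|=1+1/T$, and let $v_z=(\Sigma_\nu+z)^{-1}\frac1n\sum_iy_iK_{x_i}$. For $s\in[0,1]$, the residues of $(1+\eta z)^T/(z(z+s))$ inside $\mathcal C$ sum to $p(s)$. Hence
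$$v=\frac1{2\pi i}\oint_{\mathcal C}(1+\eta z)^T\,v_z\,\frac{dz}z.\tag{8}$$
On $\mathcal C$ we have $|1+\eta z|^T\le e$ and $|z|\ge1/t$, and $\oint|dz|/|z|\lesssim\log T$.

Also $2\operatorname{Re}z\ge-\eta|z|^2$ on $\mathcal C$. This gives $\operatorname{Re}(1/z)\ge-\eta/2$, and $|z+s|^2\ge\frac45|z|^2+s^2$ for $s\in[0,1]$. Thus $s/|z+s|\le1$ and $s/|z+s|^2\le t$, so that
$$\|v_z\|_n^2\le w,\qquad \|v_z\|_K^2\le tw.$$
By the first bound, some $i\in I$ has $|v_z(x_i)|\le1$. Lemma 13(a) then gives $|v_z(x_0)|\le1+C\sqrt{twh}\le C$.

Take the inner product of the equation for $v_z$ with $\phi v_z$:
$$z\langle v_z,\phi v_z\rangle_K+\int\phi|v_z|^2d\nu=\frac1n\sum_{i\in I}y_i\,\phi(x_i)\,\overline{v_z(x_i)}.$$
Divide by $z$ and take real parts. Since $\phi\le1$ everywhere and $\phi(x_i)\le h/R$ for $i\in I$,
$$\operatorname{Re}\langle v_z,\phi v_z\rangle_K\le\frac{\eta w}2+\frac{twh}R\le\frac CR.$$
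Lemma 12(b), applied to the real and imaginary parts of $v_z$, gives $\|\phi v_z\|_K^2\le C/R$. The second claim now follows from (8).

For $x\ne x_0$ choose $R=\min\{r(x),R_0\}$. Then $\phi(x)\ge1/2$, and $\phi v$ vanishes at $x_0$. So $|v(x)|\le C\,r(x)^{1/2}\|\phi v\|_K\lesssim\log T$. The point $x_0$ follows by continuity. ∎

*Proof of Proposition 3.* Call a half-open dyadic cube $Q$ of side $2^{-j}$, $j\ge0$, *active* if $t\nu(Q)2^{-j}>1$. Only levels with $2^j<t$ contain active cubes.

We first count the active cubes at level $j$. Select at least a fraction $3^{-d}$ of them whose triples are disjoint. By Lemma 13(b), to any numbers $c_Q$ we can associate linearly a function $f$ that equals $c_Q$ on each selected cube and satisfies
$$\|f\|_K^2\le C2^j\sum_Qc_Q^2\le Ct\,\|f\|_n^2.$$
So $\Sigma_\nu$ has at least as many eigenvalues of size at least $1/(Ct)$ as there are selected cubes. Each level therefore has at most $C\widehat{\mathcal N}$ active cubes.

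The maximal inactive cubes thus split the sample into $N\lesssim(1+\widehat{\mathcal N})\log T$ clusters. Each cluster satisfies the hypothesis of Lemma 17, with one of its points as $x_0$. By linearity $g_T=\sum_{l=1}^Nv_l$, where $v_l$ uses only the labels of cluster $l$. This proves $\|g_T\|_\infty\lesssim\Lambda$.

For the decomposition, let $\phi_l$ and $\chi_l$ be the functions of Lemma 12 for cluster $l$ and radius $\min\{R,R_0\}$. Put
$$E=\sum_l\chi_l^d\,v_l,\qquad F=g_T-E=\sum_l\big(1+\chi_l+\dots+\chi_l^{d-1}\big)\phi_lv_l.$$
Lemmas 12(a) and 17 give $\|F\|_K\le d\sum_l\|\phi_lv_l\|_K\lesssim\Lambda R^{-1/2}$.

Since $\sum_{k\in\mathbb Z^d}(1+|k|)^{-2d}<\infty$, we have $\int\chi_l^{2d}d\mu\lesssim\max_Q\mu(Q)$. The triangle inequality in $L^2(\mu)$ gives the bound on $E$. ∎

#### 4.3.4. Proof of Proposition 4

By Markov's inequality, with probability at least $1-\delta/2$,
$$\widehat{\mathcal N}\le4\mathcal N/\delta,\qquad \nu(A)\le4\varepsilon\mathcal N/\delta.\tag{9}$$
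If $\varepsilon>1$, the claim follows from $\|g_T\|_\infty\lesssim\Lambda$. So assume $\varepsilon\le1$.

Put $\lambda_j=2^j/t$, $A_0=A$ and $A_j=(A_{j-1})^{\lambda_j}$. Let $J$ be the first index with $\lambda_J\ge\varepsilon$. Then $A_J=\emptyset$ and $J\le1+\log_2t\le T$.

Fix $1\le j\le J$, and let $R_j$ be the largest power of two not exceeding $\lambda_{j-1}/\varepsilon$. Note that $R_j<1$. By Lemma 15(b), $\rho_x(A_{j-1}\cap Q)\le C_2\varepsilon$ for every dyadic cube $Q$ of side $R_j$.

A similar bound holds for $\nu$. Let $k=\lceil e^2C_2n\varepsilon\rceil$. A set of mass $\theta\le C_2\varepsilon$ receives at least $k$ sample points with probability at most $(en\theta/k)^k\le n\theta e^{1-k}$. The sets $A_{j-1}\cap Q$ are disjoint. Hence $\nu(A_{j-1}\cap Q)\lesssim\varepsilon$ for all $Q$, except with probability $ne^{1-k}\le\delta/(8T)$.

Write $g_T=F+E$ as in Proposition 3 with $R=R_j$, and apply Lemma 15(c) to $F$. Since $\lambda_j/R_j\le4\varepsilon$,
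$$\int_{A_{j-1}\setminus A_j}g_T^2\,d\rho_x\lesssim\int_{A_{j-1}}g_T^2\,d\nu+\int_{A_{j-1}}E^2\,d(\rho_x+\nu)+\lambda_j\|F\|_K^2\lesssim\int_Ag_T^2\,d\nu+\varepsilon\Lambda^2.$$
These bounds hold for all $j$ with probability at least $1-\delta/4$. Summing over $j$ and using $|f_\rho|\le1$ gives
$$\int_Ag_T^2\,d\rho_x\lesssim\Xi\,\big(\|g_T-f_\rho\|_n^2+\nu(A)+\varepsilon\Lambda^2\big).$$
Proposition 2 and (9) complete the proof. ∎

#### 4.3.5. Proofs of Theorem 5 and Corollary 6

The first entry of the minimum in Theorem 5 follows from Proposition 1 and the second bound of Proposition 2. The second entry follows from (3) and Propositions 1, 2 and 4. The clipped bound follows from (3) without its last term.

For $\rho\in\mathcal P$ we have $\mathcal N\le c_\gamma t^\gamma$ and $\mathcal D=\langle f_\rho,(1+t\mathbf L)^{-1}f_\rho\rangle_\rho\le B^2t^{-2\beta}$. Let $t\asymp n^{1/\alpha}$.

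- If $\alpha\ge1$, then $t\lesssim n$ and $t^{2\beta+\gamma}\lesssim n$. The first entry of the minimum is $O(t^{-2\beta})$.
- If $\alpha<1$, then $t^{2\beta+2\gamma}\asymp n$. The second entry is $O(t^{-2\beta})$.

This proves Corollary 6(a). Part (b) follows by substituting $t\asymp n^{1/(2\beta+\gamma)}$ in the clipped bound. ∎

### 4.4. Proofs for the Lower Bounds

#### 4.4.1. Proof of Proposition 7

*Construction.* Let $\gamma_0=\min\{\gamma,\frac12-\beta\}$ and $\tau=n^{1/(2\beta+2\gamma_0)}$. We first choose constants $s\in(0,1/2)$ and $C_3\ge1$, and then a small constant $c_0$. Put
$$M=\lceil C_3\log n\rceil,\qquad N=\Big\lfloor\frac{c_0\tau^{\gamma_0}}{\log n}\Big\rfloor,\qquad w=c_0\tau^{-2\beta},\qquad h=\frac{N^2}{w\tau}.$$
As $n\to\infty$ we have $h\le c_0/\log^2n\to0$. For large $n$ we also have $M\le N\le n$, $1/N\le s/2$ and $1/n\le w$.

For $a\in[-1,1]$ let $P_a$ be the uniform distribution on the points
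$$h\,(i/N,\ j/M,\ a,\ 0,\dots,0)\in U,\qquad i\in[N],\ j\in[M].$$
This sheet consists of $M$ rows of $N$ points. Its definition uses $d\ge4$. The marginal $\rho_x$ is
$$\tfrac w2\,(P_{1/N}+P_{-1/N})+\tfrac\delta{2n}\,(P_s+P_{-s}),$$
with the remaining mass at the origin. The label is $\pm1$ on the two inner sheets $P_{\pm1/N}$ and $0$ elsewhere.

Fix $\psi\in C_c^\infty(\mathbb R^{d-1})$ with $\psi(z)=z_3$ for $|z|\le2$, and let $f^*=N\psi(\cdot/h)$. This function matches the labels at the origin and on the inner sheets. By Lemma 13(b), $\|f^*\|_K^2\le CN^2/h$. With probability at least $1-\delta$, no sample point lies on the outer sheets $P_{\pm s}$. In that case
$$\|f_{\min}\|_K^2\le CN^2/h,\tag{10}$$
where $C$ does not depend on $s$, $C_3$ or $c_0$.

*The slope persists.* Let $\mu_a=(P_a-P_{-a})/(2a)$. Let $\varrho$ be the distance between two independent uniform points of the grid $\{(i/N,j/M)\}$. For $a,b>0$, a direct computation gives
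$$\mathcal I(\mu_a,\mu_b)=h\,\mathbb E\,\frac2{\sqrt{\varrho^2+(a+b)^2}+\sqrt{\varrho^2+(a-b)^2}}.$$
For $\mu=\mu_{1/N}-\mu_s$ it follows that
$$\mathcal I(\mu,\mu)\le2h\,\mathbb E\Big[\frac1{\max\{\varrho,1/N\}}-\frac1{\varrho+s}\Big].$$

Pairs in the same row contribute at most $(3+2\log N)/M$ to this expectation. For pairs in different rows, the bracket is at most $\sqrt s\,\varrho^{-3/2}$. Since $M\le N$,
$$\frac1{NM}\sum_{0<|j|<M}\ \sum_{i\in\mathbb Z}\Big(\frac{i^2}{N^2}+\frac{j^2}{M^2}\Big)^{-3/4}\le\frac CM\sum_{j=1}^M\Big(\frac jM\Big)^{-1/2}\le C.$$
Hence $\mathcal I(\mu,\mu)\le Ch\,(1/C_3+\sqrt s)$.

By Lemma 13(c) and (10), we can fix $s$ and $C_3$, depending only on $d$, $L$ and $C_0$, so that every $f$ with $\|f\|_K\le C_0\|f_{\min}\|_K$ satisfies
$$\Big|\int f\,d\mu_{1/N}-\int f\,d\mu_s\Big|\le\frac N4.\tag{11}$$

*The risk.* We have $\int f_\rho\,d\mu_{1/N}=N$ and $\int f_\rho\,d\mu_s=0$. There are two cases.

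- If $\int f\,d\mu_{1/N}\le N/2$, Cauchy–Schwarz on the inner sheets gives $\|f-f_\rho\|_\rho^2\ge w/4$.
- Otherwise (11) gives $\int f\,d\mu_s\ge N/4$. Cauchy–Schwarz on the outer sheets then gives $\|f-f_\rho\|_\rho^2\ge\delta s^2N^2/(16n)$.

Since $\tau^{2\gamma_0}/n=\tau^{-2\beta}$, both bounds are at least $c\,\delta\,\tau^{-2\beta}/\log^2n$. This is the claimed rate. It remains to check that $\rho\in\mathcal P$.

*Source condition.* Multiply $\psi$ by a smooth function of $z_3$ that equals one on $[-s/2,s/2]$ and vanishes at $\pm s$. Rescaling as before gives a function that equals $f_\rho$ on the whole support. Its squared norm is at most $C_sN^2/h=C_sw\tau$. Since $\|f_\rho\|_\rho^2=w$, Lemma 13(d) gives
$$\|\mathbf L^{-\beta}f_\rho\|_\rho^2\le C_s^{2\beta}\,w\,\tau^{2\beta}=C_s^{2\beta}c_0\le B^2$$
for small $c_0$.

*Effective dimension.* Let $\lambda\le1$ and $\theta=wh/\lambda=N^2/(\tau\lambda)$. Apply Lemma 13(a) with three choices of centers:

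- The origin alone gives $1+C\theta$.
- The origin and $k$ equally spaced centers on each of the $4M$ rows give $1+4Mk+C\theta/k$.
- The whole support gives $1+4MN$.

Use the first choice if $\theta\le1$, and the second with $k=\lceil\sqrt\theta\rceil$ otherwise. Together with the third, and since $\gamma_0\le1/2$, we obtain
$$\mathcal N_{\rho_x}(\lambda)\le1+CMN\min\{1,(\tau\lambda)^{-1/2}\}\le1+CMN(\tau\lambda)^{-\gamma_0}\le1+CC_3c_0\lambda^{-\gamma_0}.$$
For small $c_0$ this is at most $2\lambda^{-\gamma}$. ∎

#### 4.4.2. Proof of Theorem 8

(a) Take $\rho$ from Proposition 7 with $C_0=2$. Since $y_i=f_{\min}(x_i)$, each step of (1) applies a contraction of $\mathcal H$ to $g_k-f_{\min}$. So $\|g_k\|_K\le2\|f_{\min}\|_K$ for every $k$ and every index sequence, and Proposition 7 applies to all $g_k$.

When $2\beta+\gamma<1$ we have $\alpha=\min\{1,2\beta+2\gamma\}>2\beta$. The error $\delta/\sqrt n$ of Proposition 1 is therefore negligible for large $n$.

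(b) Let $\tau=n^{1/(2\beta+\gamma)}$. For a small constant $c_0$ put
$$k=\lfloor(c_0\tau^\gamma)^{1/(d-1)}\rfloor,\qquad N=k^{d-1},\qquad h=N/\tau.$$
Let $\rho_x$ be uniform on the grid $h[k]^{d-1}$. Its side is $k^d/\tau\le c_0$, because $\gamma\le1-1/d$. So it lies in $U$.

Lemma 13(a) with $j^{d-1}$ centers gives $\mathcal N_{\rho_x}(\lambda)\le j^{d-1}+Ck^d/(j\tau\lambda)$. Also $\mathcal N_{\rho_x}(\lambda)\le N$. Optimizing over $j$, we get for $\lambda\le1$
$$\mathcal N_{\rho_x}(\lambda)\le1+CN\min\{1,(\tau\lambda)^{-(d-1)/d}\}\le1+Cc_0\lambda^{-\gamma}\le2\lambda^{-\gamma}.$$

Let $y\in\{\pm1\}$ have conditional mean $\pm b$, with an arbitrary sign at each grid point, where $b^2=N/n\le c_0\tau^{-2\beta}$. By Lemma 13(b) and (d),
$$\|\mathbf L^{-\beta}f_\rho\|_\rho^2\le Cb^2(N/h)^{2\beta}\le Cc_0\le B^2.$$
So all $2^N$ distributions belong to $\mathcal P$.

Changing one sign changes the law of the sample by at most $Cnb^2/N=C$ in Kullback–Leibler divergence. By Assouad's lemma [9], every estimator has expected loss at least $cb^2$ for some choice of signs. Truncating an estimator to $[-b,b]$ does not increase its loss, and makes the loss at most $4b^2$. Hence the loss is at least $cb^2/2$ with probability at least $c/8$. Finally, $b^2\asymp n^{-2\beta/(2\beta+\gamma)}$. ∎

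### 4.5. Proofs for Stochastic Gradient Descent

*Proof of Theorem 9.* Let $\tilde g_k$ and $g_k$ be the SGD and GD versions of (1), and let $\Delta_k=\tilde g_k-g_k$. If index $i$ is drawn at step $k$, then
$$\Delta_{k+1}=\Delta_k-\eta\,\Delta_k(x_i)K_{x_i}-\eta\,\zeta_k,$$
where $\zeta_k$ is $(g_k(x_i)-y_i)K_{x_i}$ minus its average over $i$.

GD does not increase the training loss, so $\mathbb E_i\|\zeta_k\|_K^2\le1$. Therefore
$$\mathbb E_i\|\Delta_{k+1}\|_K^2\le\|\Delta_k\|_K^2-2\eta(1-\eta)\|\Delta_k\|_n^2+2\eta^2.$$
It follows that $\mathbb E_{\mathcal A}\|\tilde g_T-g_T\|_\infty^2\le2\eta^2T=2\eta t$.

By Proposition 1, the first term of (3) then has expectation $O(1/n+\eta t)$. The other terms involve only $g_T$ and are unchanged. For the stated parameters, $\eta t=1/n$ and $\log T\lesssim\log n$. ∎

## 5. Discussion on General Kernels

The bound $\mathcal D+(1+\mathcal N)^2/n$ cannot be derived from Assumptions 1 and 2 and boundedness of the kernel alone. Consider the kernel $\tilde K(x,x')=(xx'+x^2x'^2)/2$ on $[0,1]$, and let $\beta<1/2$. Place mass $w=c_0n^{-2\beta}$ with label $1$ at $h=n^{\beta-1/2}$. Place mass $\delta/n$ with label $0$ at the point $1$, and the rest with label $0$ at the origin.

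The kernel has rank two, so Assumption 1 holds for every $\gamma$. The target $x(1-x)/(h(1-h))$ has RKHS norm $O(1/h)$. As in Lemma 13(d), Assumption 2 holds for small $c_0$.

With probability at least $1-\delta$ the point $1$ is not sampled. Every iterate $g$ is then a multiple of $\tilde K(h,\cdot)$, so $|g(1)|\ge|g(h)|/h$. Its squared error is at least
$$w\,(1-g(h))^2+\frac{\delta\,g(h)^2}{nh^2}\gtrsim\delta\,n^{-2\beta}.$$

So $n^{-2\beta}$ is the worst-case rate of kernel GD throughout the hard range. The faster rate $n^{-\beta/(\beta+\gamma)}$ comes from the cusp $-|x-x'|/\pi$ of the ReLU NTK. With this smooth kernel, one observation can force an arbitrarily steep extrapolation. With the ReLU kernel, reaching height $N$ takes about $N$ clusters, and the effective dimension counts them.

## 6. Conclusion

We determined the worst-case rates of GD and SGD for wide deep ReLU networks on the problems left open by the condition $2\beta+\gamma>1$. Minimax optimality holds exactly when $2\beta+\gamma\ge1$. Below this line the rate is $n^{-2\beta/\min\{1,\,2\beta+2\gamma\}}$, and clipping the output removes the loss.

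Several questions remain. The upper and lower bounds differ by logarithmic factors, and the lower bound for GD is open for $d=2,3$. Our SGD step size was not chosen to minimize the number of iterations. Finally, all results concern the NTK regime, and it is not known whether networks that learn features overshoot in the same way.

## References

[1] J. Zhou, P. Wang, Y. Lei, Y. Ying, D.-X. Zhou. Optimal rates for generalization of gradient descent methods with deep neural networks. arXiv:2606.06764, 2026.

[2] A. Bietti, F. Bach. Deep equals shallow for ReLU networks in kernel regimes. ICLR, 2021.

[3] A. Caponnetto, E. De Vito. Optimal rates for the regularized least-squares algorithm. Found. Comput. Math. 7, 2007.

[4] A. Caponnetto, Y. Yao. Cross-validation based adaptation for regularization operators in learning theory. Anal. Appl. 8, 2010.

[5] L. Carratino, A. Rudi, L. Rosasco. Learning with SGD and random features. NeurIPS, 2018.

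[6] G. Chen, Y. Li, Q. Lin. On the impacts of the random initialization in the neural tangent kernel theory. NeurIPS, 2024.

[7] L. Chen, S. Xu. Deep neural tangent kernel and Laplace kernel have the same RKHS. ICLR, 2021.

[8] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. ITCS, 2015.

[9] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[10] S. Fischer, I. Steinwart. Sobolev norm learning rates for regularized least-squares algorithms. JMLR 21, 2020.

[11] P. Flajolet, R. Sedgewick. *Analytic Combinatorics*. Cambridge University Press, 2009.

[12] L. Györfi, M. Kohler, A. Krzyżak, H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

[13] M. Haas, D. Holzmüller, U. von Luxburg, I. Steinwart. Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension. NeurIPS, 2023.

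[14] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.

[15] K.-S. Jun, A. Cutkosky, F. Orabona. Kernel truncated randomized ridge regression: optimal rates and low noise acceleration. NeurIPS, 2019.

[16] J. Lin, L. Rosasco. Optimal rates for multi-pass stochastic gradient methods. JMLR 18, 2017.

[17] J. Lin, A. Rudi, L. Rosasco, V. Cevher. Optimal rates for spectral algorithms with least-squares regression over Hilbert spaces. Appl. Comput. Harmon. Anal. 48, 2020.

[18] S. Mayboroda, V. Maz'ya. Regularity of solutions to the polyharmonic equation in general domains. Invent. Math. 196, 2014.

[19] M. Nguyen, N. Mücke. How many neurons do we need? A refined analysis for shallow networks trained with gradient descent. J. Statist. Plann. Inference 233, 2024.

[20] A. Nitanda, T. Suzuki. Optimal rates for averaged stochastic gradient descent under neural tangent kernel regime. ICLR, 2021.

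[21] V. I. Paulsen, M. Raghupathi. *An Introduction to the Theory of Reproducing Kernel Hilbert Spaces*. Cambridge University Press, 2016.

[22] L. Pillaud-Vivien, A. Rudi, F. Bach. Statistical optimality of stochastic gradient descent on hard learning problems through multiple passes. NeurIPS, 2018.

[23] I. Steinwart, D. Hush, C. Scovel. Optimal rates for regularized least squares regression. COLT, 2009.

[24] T. Vaškevičius, N. Zhivotovskiy. Suboptimality of constrained least squares and improvements via non-linear predictors. Bernoulli 29, 2023.

[25] J. Xu, H. Zhu. Overparametrized multi-layer neural networks: uniform concentration of neural tangent kernel and convergence of stochastic gradient descent. JMLR 25, 2024.

[26] H. Zhang, Y. Li, Q. Lin. On the optimality of misspecified spectral algorithms. JMLR 25, 2024.

[27] J. Zhou, P. Wang, D. Wagner, Y. Lei, M. Kloft, Y. Ying. Minimax-optimal generalization bounds for smooth deep neural networks trained by (stochastic) gradient descent. arXiv:2606.06772, 2026.
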